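\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\TD}{T}
\DeclareMathOperator{\DFA}{DFA}
\DeclareMathOperator{\NFA}{NFA}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}
\title{Testing dimensions of finite automata\\ for words of equal and unequal length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\DFA_2(q)$ and $\NFA_2(q)$ be the classes of binary languages having deterministic and nondeterministic automata with $q$ states. The testing dimension of such a class over a set of words is the largest $k$ such that \emph{every} $k$ of those words are shattered. We prove that any $k$ binary words of the same length $n\ge2$ are sent to $k$ different states by some DFA with
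\[
O(k\log n+n^3)
\]
states. Hence, for $4\log q\le n\le cq^{1/3}$ with $c$ a small constant, the testing dimension of $\DFA_2(q)$ over the words of length $n$ lies between $\Omega(q/\log n)$ and $O(q\log q)$. It is thus within two logarithmic factors of the VC dimension.

Next, we show that equality of the lengths is essential. In the same range, the testing dimension over the words of length \emph{at most} $n$ is $\Theta(q/\sqrt n+q\log q/n)$.

Finally, for $4\log q\le n\le q^{1/5}$ we place the testing dimension of $\NFA_2(q)$ over the words of length at most $n$ between $q^2/(n^{1+o(1)}\log^2q)$ and $O(q^2/n)$.
\end{abstract}

\section{Introduction}

This article asks how many states an automaton needs in order to fit an arbitrary labeling of an arbitrary set of $k$ words. For the most favorable set the answer is given by the VC dimension, which Ishigami and Tani estimated for DFAs \cite{IT97} and for NFAs \cite{IT93}. For the least favorable set it is given by the testing dimension. Kjos-Hanssen, Felix, Kim, Lamb and Takahashi \cite{KFKLT} studied the testing dimension of NFAs over the words of a fixed length $n$. They computed small values and proved that it cannot increase with $n$ once it is below $2^n$. The rate at which it decreases was not determined.

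We find this rate for DFAs, up to logarithmic factors, for $n$ up to a constant times the cube root of the number of states. The prefix tree spends up to $n$ states on each word. We show that $O(\log n)$ states per word suffice if the words are numerous and equally long, whereas about $\sqrt n$ states per word may be needed if their lengths vary. Table~\ref{tab} summarizes the exponents. We do not determine the exponent for NFAs and words of equal length.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
 & length exactly $n$ & length at most $n$ & range\\ \hline
$\DFA_2(q)$ & $1$ & $1-\alpha/2$ & $0<\alpha<1/3$\\
$\NFA_2(q)$ & between $2-\alpha$ and $2$ & $2-\alpha$ & $0<\alpha\le 1/5$
\end{tabular}
\caption{An entry $\beta$ means that the testing dimension is $q^{\beta+o(1)}$ when $n=\lfloor q^\alpha\rfloor$. See Theorems~\ref{thm:equal}, \ref{thm:atmost} and~\ref{thm:nfa}. The prefix tree gives the lower bound $1-\alpha$.}\label{tab}
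\end{table}

\subsection{Dimension}

The second of the following notions is due to Romanik \cite{Rom}.

\begin{definition}
A family of sets $\mathcal H$ \emph{shatters} $S$ if every subset of $S$ has the form $H\cap S$ with $H\in\mathcal H$. For a finite set $X$, the \emph{VC dimension} $\dim_{\VC}(\mathcal H,X)$ is the largest size of a shattered subset of $X$. The \emph{testing dimension} $\dim_{\TD}(\mathcal H,X)$ is the largest $k\le\abs X$ such that all $k$-element subsets of $X$ are shattered.
\end{definition}

Subsets of shattered sets are shattered, so one unshattered set of size $k$ proves that $\dim_{\TD}<k$.

Logarithms are to base 2. All constants, including those implied by $O$, $\Omega$ and $\Theta$, are absolute.

\subsection{Automata}

Write $[k]=\{0,\dots,k-1\}$, $B_n=\{0,1\}^n$ and $B_{\le n}=B_0\cup\dots\cup B_n$. The empty word is $\lambda$.

\begin{definition}
$\DFA_2(q)$ is the class of binary languages accepted by complete deterministic automata with at most $q$ states. $\NFA_2(q)$ is the corresponding class for nondeterministic automata with one initial state and any number of accept states.

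A \emph{transition system} is a finite set of states on which each letter acts as a partial function. The state reached from $e$ by reading $x$ is $e\cdot x$.
\end{definition}

\begin{definition}
A DFA \emph{separates} a set of words $S$ if distinct words of $S$ lead from its initial state to distinct states.
\end{definition}

If a DFA with $q$ states separates $S$, then varying its accept states shows that $\DFA_2(q)$ shatters $S$.

The case $\abs S=2$ is the separating words problem of Goral\v c\'ik and Koubek \cite{GK}, for which Chase \cite{Cha}, improving on Robson \cite{Rob}, proved the bound $O(n^{1/3}\log^7n)$. Two words of different lengths at most $n$ are separated with $O(\log n)$ states, so the difficulty of that problem lies in words of equal length \cite{DESW}. For many words we shall find the opposite.

\section{Main results}

Our automata begin with a part of the prefix tree, as in the construction of Gruber and Holzer \cite{GH}. We keep only the prefixes that are shared by many words, together with the prefixes of a few exceptional words.

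\begin{definition}\label{def:bundle}
Let $S\subseteq B_{\le n}$ have $k$ elements and let $m\ge1$ be an integer, the \emph{threshold}. A word is \emph{heavy} if it is a prefix of more than $m$ words of $S$. If $v\in S$ is not heavy, its \emph{stem} is its shortest prefix that is not heavy. Grouping these words $v$ by their stems gives the \emph{bundles} $S_1,S_2,\dots$.
\end{definition}

Each bundle has at most $m$ elements. There are at most $k/m$ heavy words of each length less than $n$, and none of length $n$ or more.

\begin{lemma}\label{lem:glue}
In the setting of Definition~\ref{def:bundle}, let $E\subseteq S$. Let $A$ be a transition system with $N$ states, and let $e_i$ be states such that $e_i\cdot v$ is defined for all $v\in S_i\setminus E$. Then $A$ extends to a DFA with at most
\[
N+nk/m+n\abs E+2
\]
states in which every $v\in S$ satisfies one of the following.
\begin{enumerate}
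\item It ends in a state outside $A$ in which no other word of $S$ ends.
\item It belongs to some $S_i\setminus E$ and ends in $e_i\cdot v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $P$ consist of $\lambda$, the heavy words, and the prefixes of words of $E$. This set is closed under prefixes. Add states $p_x$ for $x\in P$, with $p_\lambda$ initial. For a letter $a$, put $p_x\cdot a=p_{xa}$ if $xa\in P$.

Suppose that $x\in P$, that $xa\notin P$, and that $xa$ is a prefix of a word of $S$. Then $xa$ is not heavy, so all words of $S$ extending $xa$ lie in one bundle $S_i$. None of them lies in $E$. Put $p_x\cdot a=e_i\cdot xa$. Send all remaining undefined transitions to a new sink. The words of $S\cap P$ satisfy (1), and the others satisfy (2).
\end{proof}

The bundles will share one layered transition system, which they enter at different layers. A state can then serve many words, at different stages of their processing.

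\begin{definition}
The \emph{random network of width $w$} has the states $(j,s)\in[2n]\times[w]$, where $j$ is called the \emph{layer}. Its transitions are
\[
(j-1,s)\cdot a=(j,\pi_{j,a}(s))\qquad(1\le j<2n,\ a\in\{0,1\}),
\]
where the $\pi_{j,a}$ are independent uniformly random permutations of $[w]$. The $nw$ states in the layers $0,\dots,n-1$ are the \emph{entries}.
\end{definition}

\begin{lemma}\label{lem:network}
Let $x,x'\in B_{\le n}$ be distinct.
\begin{enumerate}
\item The map $e\mapsto e\cdot x$ is defined and injective on the entries.
\item For each entry $e$ we have $\Pr(e\cdot x=e\cdot x')\le1/w$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) holds because letters act injectively. For (2), words of different lengths end in different layers. If $\abs x=\abs{x'}$, consider the last position at which the words differ. There the two runs use two independent permutations that have not been used before, so they meet with probability $1/w$. Afterwards they apply the same permutations.
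\end{proof}

Injectivity means that two runs may meet many times without harm. They end together only if they are together at the start of the longest common suffix of their words. The next definition records these moments.

\begin{definition}
A \emph{node} is a pair $(i,x)$ where $x$ is a prefix, possibly empty, of a word of $S_i$. Given distinct words $v\in S_i$ and $v'\in S_{i'}$, where $i=i'$ is allowed, write $v=xy$ and $v'=x'y$ with $y$ as long as possible. We call $(i,x)$ and $(i',x')$ the \emph{critical nodes} of $\{v,v'\}$. The \emph{conflict graph} $G$ has the nodes as vertices, and joins the two critical nodes of each such pair.
\end{definition}

For adjacent nodes $(i,x)$ and $(i',x')$, the words $x$ and $x'$ do not end in the same letter, and they are not both empty.

\begin{lemma}\label{lem:degree}
If the words of $S$ have at most $d$ different lengths, then $G$ has at most $k^2/2$ edges and maximum degree at most $dk$.
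\end{lemma}
\begin{proof}
Each pair of words contributes one edge. A neighbor $(i',x')$ of $(i,x)$ is determined by the word $x'y\in S$ and the number $\abs y$. Since $xy\in S$, that number has at most $d$ possible values.
\end{proof}

\begin{definition}
Fix a network, an entry $e_i$ for each bundle, and an integer $f$. The \emph{location} of the node $(i,x)$ is $e_i\cdot x$.
\begin{itemize}
\item A node is \emph{alone} if no other node of its bundle has the same location.
\item A node is \emph{active} if it is alone and shares its location with a neighbor in $G$ that is alone.
\item A state is \emph{crowded} if it is the location of more than $f$ active nodes.
\item A pair of words is \emph{bad} if its critical nodes have the same location, and either one of them is not alone or that location is crowded.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:bad}
Let $n\ge2$, and let the $k\ge1$ words of $S$ have at most $d$ different lengths. Suppose that
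\[
w\ge nm,\qquad nw\ge2dk,\qquad f=\lceil\log n\rceil+10.
\]
In the random network of width $w$, choose the entries $e_i$ uniformly, independently of each other and of the network. Then the expected number of bad pairs is at most $5k/(4n)$.
\end{lemma}
\begin{proof}
Put $p=1/(nw)$, so that $2dkp\le1$. Once the network is fixed, Lemma~\ref{lem:network}(1) shows that a given node has a given location with probability at most $p$. These events are independent for nodes of different bundles.

\emph{Case 1: pairs within a bundle.} There are at most $km/2$ such pairs. By Lemma~\ref{lem:network}(2) each is bad with probability at most $1/w$. They contribute at most $k/(2n)$.

\emph{Case 2: pairs from different bundles.} Fix such a pair, with critical nodes $u=(i,x)$ and $u'=(i',x')$. Fewer than $m$ other nodes of bundle $i$ have a word of length $\abs x$. So by Lemma~\ref{lem:network}(2), $u$ fails to be alone with probability at most $m/w\le1/n$. That event depends only on the network and $e_i$. Hence the probability that $u$ is not alone and shares its location with $u'$ is at most $p/n$. The same holds with $u$ and $u'$ exchanged.

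It remains to consider the event that $u$ and $u'$ are both alone and have a common location $z$. This has probability at most $p$. Condition on any network and entries $e_i,e_{i'}$ for which it occurs. We claim that $z$ is crowded with conditional probability at most $1/n$.

Let $Z$ be the set of active nodes at $z$ other than $u$ and $u'$. Since all these nodes are alone, the nodes of $Z$ belong to distinct bundles other than $i$ and $i'$. Take a maximal matching $M$ in the subgraph of $G$ induced by $Z$. Let $V(M)$ be its vertex set and let $T=Z\setminus V(M)$. Each node of $T$ has an active neighbor at $z$, and by maximality that neighbor is not in $T$. Thus
\begin{equation}\label{eq:hub}
\text{every node of $T$ has a neighbor in $V(M)\cup\{u,u'\}$.}
\end{equation}
Consequently
\[
2^{\abs Z}\le\sum_{(M,T)}2^{2\abs M+\abs T}\,\mathbf 1[\text{all nodes of $V(M)\cup T$ have location $z$}].
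\]
Here the sum is over all matchings $M$ of $G$ and all sets $T$ satisfying \eqref{eq:hub} such that the $2\abs M+\abs T$ nodes belong to distinct bundles other than $i$ and $i'$. Each term has expectation at most $(2p)^{2\abs M+\abs T}$.

By Lemma~\ref{lem:degree} there are at most $(k^2/2)^t/t!$ matchings with $t$ edges. For each of them, $T$ is a subset of a fixed set of at most $(2t+2)dk$ nodes. Therefore
\begin{align*}
\mathbb E\,2^{\abs Z}
&\le\sum_{t\ge0}\frac{(k^2/2)^t}{t!}\,(2p)^{2t}(1+2p)^{(2t+2)dk}\\
&\le\sum_{t\ge0}\frac{2^{-t}}{t!}\exp(2t+2)
=\exp\bigl(2+\tfrac12\exp(2)\bigr)<300.
\end{align*}
If $z$ is crowded then $\abs Z\ge f-1$, so $2^{\abs Z}\ge512n$. Markov's inequality proves the claim.

The pair is thus bad with probability at most $3p/n$. As $kp\le1/2$, Case 2 contributes at most $(k^2/2)(3p/n)\le3k/(4n)$.
\end{proof}

Theorem~\ref{thm:main} is our main theorem. As in two-level perfect hashing \cite{FKS}, a random first coordinate of the state leaves few collisions and a tailored second coordinate resolves them. Here the second coordinate must be updated letter by letter, by transitions that many other words also use. The layers allow us to choose these transitions in order.

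\begin{theorem}\label{thm:main}
Let $n\ge2$, and let $S\subseteq B_{\le n}$ consist of $k$ words having at most $d$ different lengths. Then $S$ is separated by a DFA with
\[
O(dk\log n+n^3)
\]
states. In particular, $O(k\log n+n^3)$ states suffice if $S\subseteq B_n$.
\end{theorem}
\begin{proof}
Let $m=\lceil n/\log n\rceil$, $w=\max(nm,\lceil2dk/n\rceil)$ and $f=\lceil\log n\rceil+10$. By Lemma~\ref{lem:bad}, we may fix a network and entries with at most $2k/n$ bad pairs. Let $E$ contain one word from each bad pair.

\emph{Construction of $A$.} The states are the pairs $(z,\varphi)$, where $z$ is a state of the network and $\varphi\in[f]$ is a \emph{color}. We shall choose a permutation $\sigma_z$ of $[f]$ for every $z$, and put
\[
(z,\varphi)\cdot0=(z\cdot0,\ \varphi),\qquad
(z,\varphi)\cdot1=(z\cdot1,\ \sigma_{z\cdot1}(\varphi)).
\]
Both letters act injectively, whatever the choices. We shall also choose a color $\varphi_i$ for each bundle. The color of the node $(i,x)$ is then the second coordinate of $(e_i,\varphi_i)\cdot x$.

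Treat the states $z$ in increasing order of layer. When treating $z$ we choose $\sigma_z$, and $\varphi_i$ for all $i$ with $e_i=z$. If a node $(i,xa)$ has location $z$, the color of its parent $(i,x)$ has been determined in earlier layers.

Suppose that $z$ is not crowded. For $a\in\{0,1\}$, let $C_a$ be the set of colors of the parents of those active nodes at $z$ whose words end in $a$. Then $\abs{C_0}+\abs{C_1}\le f$, so we can choose $\sigma_z$ with $\sigma_z(C_1)\cap C_0=\emptyset$. If a node $(i,\lambda)$ is active at $z$, then $\abs{C_0}+\abs{C_1}<f$, and we choose $\varphi_i$ outside $C_0\cup\sigma_z(C_1)$. All other choices, including those at crowded states, are arbitrary.

By construction, adjacent active nodes at a state that is not crowded have different colors.

\emph{Correctness.} Suppose that distinct words $v\in S_i\setminus E$ and $v'\in S_{i'}\setminus E$ satisfy
\[
(e_i,\varphi_i)\cdot v=(e_{i'},\varphi_{i'})\cdot v'.
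\]
By injectivity we can cancel their longest common suffix. So their critical nodes have the same location and the same color. The pair is not bad, so both nodes are alone, hence active, and their location is not crowded. This contradicts the construction.

Lemma~\ref{lem:glue} now gives a DFA separating $S$ with at most
\[
2nwf+nk/m+2k+2=O(dk\log n+n^3)
\]
states.
\end{proof}

\begin{remark}
Separating $k$ words takes at least $k$ states. So for words of equal length and $k\ge n^3$, Theorem~\ref{thm:main} is optimal up to the factor $\log n$. The automaton can be found in expected polynomial time, since by Markov's inequality the random choices succeed with probability at least $3/8$.
\end{remark}

\begin{theorem}\label{thm:equal}
There is a constant $c>0$ such that for $2\le n\le cq^{1/3}$,
\begin{align*}
\min\bigl(2^n,\lfloor cq/\log n\rfloor\bigr)
&\le\dim_{\TD}(\DFA_2(q),B_n)\\
&\le\dim_{\VC}(\DFA_2(q),B_n)\le2q\log q+q.
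\end{align*}
\end{theorem}
\begin{proof}
If $c$ is small and $k\le cq/\log n$, the automaton of Theorem~\ref{thm:main} has at most $q$ states. The last inequality holds because there are $q^{2q}2^q$ DFAs with state set $[q]$ and initial state $0$.
\end{proof}

For comparison, Ishigami and Tani \cite{IT97} showed that the largest set shattered by $\DFA_2(q)$, with no restriction on the words, has size $\Theta(q\log q)$.

\begin{remark}
Some upper bound on $n$ is necessary in Theorem~\ref{thm:equal}. If $\ell$ is the least common multiple of $1,\dots,q$, then no DFA with $q$ states separates $0^{q-1}1^{q-1+\ell}$ from $0^{q-1+\ell}1^{q-1}$; see \cite{DESW}. We do not claim that the exponent $1/3$ is best possible.
\end{remark}

We have not been able to remove the logarithmic gap, and we expect that the upper bound is the truth.

\begin{conjecture}
For $4\log q\le n\le q^{1/3}$, $\dim_{\TD}(\DFA_2(q),B_n)=\Theta(q\log q)$.
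\end{conjecture}

\section{Mixing the word lengths}

When the lengths vary, a sample can detect that a state is used at two different times. The following example does so with few words. Its runs of zeros end at the marks of a sparse ruler, that is, a small set with many differences \cite{Lee}.

\begin{proposition}\label{prop:ruler}
Let $r,h\ge1$ be integers. There is a labeled set of $2^h(2r+h)$ words, of at most $2r+1$ different lengths, such that every DFA agreeing with the labels has at least $2^hr^2$ states. All the words have length at most $\max(h+2r^2,\,2h+r^2)$.
\end{proposition}
\begin{proof}
Choose distinct words $y_1,\dots,y_h\in B_{h-1}$. For each $x=x_1\dots x_h\in B_h$ take the following words.
\begin{itemize}
\item $x0^{r^2+j}$ for $0\le j<r$, to be rejected.
\item $x0^{r^2+ir}$ for $1\le i\le r$, to be accepted.
\item $x0^{r^2}1y_s$ for $1\le s\le h$, to be accepted if and only if $x_s=1$.
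\end{itemize}
We claim that a DFA agreeing with these labels separates the words $x0^t$ with $x\in B_h$ and $t\in[r^2]$. Suppose that $x0^t$ and $x'0^{t'}$ reach the same state, where $t\le t'$.

If $t<t'$, write $t'-t=ir-j$ with $1\le i\le r$ and $0\le j<r$. Appending $0^{r^2+j-t}$ to both words gives $x0^{r^2+j}$ and $x'0^{r^2+ir}$, whose labels differ. So $t=t'$. Appending $0^{r^2-t}1y_s$ now shows that $x_s=x'_s$ for every $s$.
\end{proof}

For $r\ge h$ this sample needs at least $r/3$ states per word. So the linear dependence on $d$ in Theorem~\ref{thm:main} cannot be improved in general. The example has $r=O(\sqrt n)$, and we next show that the cost per word stops growing there. The greedy step is the row displacement method of Tarjan and Yao \cite{TY}, with entries in the role of displacements.

\begin{proposition}\label{prop:sqrt}
For $n\ge2$, every set $S\subseteq B_{\le n}$ of $k$ words is separated by a DFA with $O(k\sqrt n+n^3)$ states.
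\end{proposition}
\begin{proof}
Use the threshold $m=\lceil\sqrt n\rceil$ and the width $w=\max(n^2,\lceil3mk/n\rceil)$. Call an entry $e$ \emph{suitable} for $S_i$ if the states $e\cdot v$, $v\in S_i$, are distinct. By Lemma~\ref{lem:network}(2), the expected fraction of unsuitable entries is at most $m^2/(2w)\le2/n$. So the probability that more than half are unsuitable is at most $4/n$. Let $E$ be the union of the bundles for which this happens, and fix a network with $\abs E\le4k/n$.

Choose entries for the other bundles one after another. At any stage at most $k$ states are end states of words already placed. By Lemma~\ref{lem:network}(1), at most $mk$ entries would send a word of the next bundle to one of these states. As $mk<nw/2$, a suitable entry remains.

Lemma~\ref{lem:glue} gives a separating DFA with at most $2nw+nk/m+4k+2$ states.
\end{proof}

For very short words it is cheaper to let the bundles share a library of small automata. This is the usual way to save a logarithm in bounds on automaticity \cite{SB}. Our library uses residues modulo primes, and the families of Kleitman and Spencer \cite{KS}.

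\begin{proposition}\label{prop:library}
For $n\ge2$ and $k\ge16$, every set $S\subseteq B_{\le n}$ of $k$ words is shattered by DFAs with $O(kn/\log k+n^3\sqrt k)$ states.
\end{proposition}
\begin{proof}
Use the threshold $m=\lfloor(\log k)/4\rfloor$. Identify a word $v$ with the integer whose binary expansion is $1v$. For each bundle, the product of the positive differences of these integers is less than $2^{(n+1)m^2}$. By Chebyshev's estimate there is $P_0=O(nm^2)$ such that the product of the primes up to $P_0$ exceeds this number. Hence each bundle has distinct residues modulo some prime $P\le P_0$.

For each such $P$ there is a family $\mathcal F_P$ of $O(2^mm\log P)$ subsets of $[P]$ that shatters all sets of at most $m$ residues. Indeed, there are at most $(2P)^m$ nonempty labeled sets of at most $m$ residues. A given one is matched by none of $t$ independent uniformly random subsets with probability at most $\exp(-t2^{-m})$, and a union bound applies.

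Let $A$ have the states $(P,F,s)$ with $P\le P_0$ prime, $F\in\mathcal F_P$ and $s\in[P]$. The letter $a$ replaces $s$ by $2s+a\bmod P$, and a state accepts if $s\in F$. There are $O(P_0^3m2^m)=O(n^3\sqrt k)$ states.

Given a labeling of $S$, each bundle is classified correctly from some state $e_i=(P,F,1)$. Apply Lemma~\ref{lem:glue} with $E=\emptyset$, and let the new states accept according to the labels of the words that end in them.
\end{proof}

\begin{theorem}\label{thm:atmost}
There is a constant $c>0$ such that for $q\ge2$ and $4\log q\le n\le cq^{1/3}$,
\[
\dim_{\TD}(\DFA_2(q),B_{\le n})=\Theta\left(\frac q{\sqrt n}+\frac{q\log q}n\right).
\]
\end{theorem}
\begin{proof}
By taking $c$ small we may assume that $q$, and hence $n$, is large. Note that $\abs{B_{\le n}}\ge q^4$.

\emph{Lower bound.} Proposition~\ref{prop:sqrt} gives $\Omega(q/\sqrt n)$, which suffices if $n\ge\log^2q$. If $n<\log^2q$, let $k=\lfloor c'q\log q/n\rfloor$ for a small constant $c'$. Then $\sqrt q\le k\le q$. So $kn/\log k\le2c'q$ and $n^3\sqrt k=o(q)$, and Proposition~\ref{prop:library} applies.

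\emph{Upper bound.} Let $r=\lfloor\sqrt n/2\rfloor$, and let $h$ be least with $2^hr^2>q$. Then $1\le h\le\log q+1$, so the words of Proposition~\ref{prop:ruler} lie in $B_{\le n}$. They are not shattered by $\DFA_2(q)$, and their number is at most
\[
\frac{2q}{r^2}\,(2r+\log q+1)=O\left(\frac q{\sqrt n}+\frac{q\log q}n\right).\qedhere
\]
\end{proof}

We turn to nondeterministic automata. Let $\tau(n)$ be the largest number of divisors of a positive integer at most $2n$. By the classical divisor bound, $\tau(n)=n^{o(1)}$. The following estimate comes from the argument of Broder and Shamir \cite{BS}; we include the proof to have it in this form.

\begin{lemma}\label{lem:bs}
Let the two letters act on $[N]$ as independent uniformly random permutations, where $N>2n$. For distinct $x,x'\in B_{\le n}$,
\[
\Pr(0\cdot x=0\cdot x')\le\frac{\tau(n)}{N-2n}+\frac{8n^4}{(N-2n)^2}.
\]
\end{lemma}
\begin{proof}
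In the free group on the two letters, $x(x')^{-1}$ is conjugate to a cyclically reduced word $g$ of length $\ell$, where $1\le\ell\le2n$. Conjugate permutations have equally many fixed points. By symmetry among the states, it therefore suffices to bound the probability that $g$ fixes $0$.

Follow $g$ from $0$, revealing transitions as they are needed. Each newly revealed value is uniform among at least $N-\ell$ states. Call it a \emph{coincidence} if that state was already visited. The probability of two or more coincidences is at most
\[
\binom\ell2\left(\frac\ell{N-\ell}\right)^2\le\frac{8n^4}{(N-2n)^2}.
\]
Suppose that there is at most one coincidence and that the walk ends at $0$. The revealed edges form a connected multigraph with at most one cycle. Since $g$ is cyclically reduced, this multigraph has no vertex of degree one. So it is a cycle, which the walk traverses a whole number of times. Its length $t$ divides $\ell$, and step $t$ reveals the value $0$. For each $t$ this has probability at most $1/(N-\ell)$.
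\end{proof}

\begin{proposition}\label{prop:nfa}
For $n,k\ge2$, every set $S\subseteq B_{\le n}$ of $k$ words is shattered by NFAs with $O\bigl((\tau(n)\sqrt{kn}+n^4)\log k\bigr)$ states.
\end{proposition}
\begin{proof}
Let $S'\subseteq S$. We cover $S'$ by several automata, each of which rejects all of $S\setminus S'$. We may use $\lambda$-transitions, as these can be removed without adding states. Forming the union costs one more state.

Let $m=\lceil\sqrt{kn}\rceil$. Define heavy prefixes with the threshold $m$, and heavy suffixes symmetrically. A \emph{light split} of $v$ is a factorization $v=xy$ in which $x$ is not a heavy prefix and $y$ is not a heavy suffix.

\emph{Case 1: words of $S'$ with no light split.} We use the Gruber--Holzer construction \cite{GH}, restricted to heavy words. Take states $p_x$ for $x$ empty or a heavy prefix, and $q_y$ for $y$ empty or a heavy suffix. Include the transitions $p_x\xrightarrow{a}p_{xa}$ and $q_{ay}\xrightarrow{a}q_y$ among these states. The state $p_\lambda$ is initial and $q_\lambda$ accepts.

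For $v\in S'$ with no light split, let $x$ be its longest prefix that is heavy or empty. If $x=v$, let $p_x$ accept. Otherwise $v=xay$ with $xa$ not a heavy prefix, so $y$ is a heavy suffix, and we add $p_x\xrightarrow{a}q_y$. This automaton accepts exactly the words under consideration. It has at most $2nk/m+2$ states.

\emph{Case 2: words of $S'$ with a light split.} Let $N=2n+8n^4+16\tau(n)m$. The bound of Lemma~\ref{lem:bs} is then at most $(\tau(n)+1)/(N-2n)\le1/(8m)$. Take two independent systems as in that lemma. Let $g(x)$ be the state reached from $0$ by $x$ in the first, and let $g'(y)$ be the state reached from $0$ by the reversal of $y$ in the second.

Start in state $0$ of the first system. Reverse the transitions of the second, and make its state $0$ the only accept state. Thus its state $s'$ accepts $y$ exactly when $g'(y)=s'$. Add a $\lambda$-transition from $s$ in the first system to $s'$ in the second, unless $(s,s')=(g(x'),g'(y'))$ for some factorization $x'y'$ of a word of $S\setminus S'$. The resulting automaton rejects all of $S\setminus S'$.

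Let $xy$ be a light split of a word of $S'$. Among the at most $k(n+1)$ factorizations $x'y'$ just mentioned, at most $m$ have $x'=x$, at most $m$ have $y'=y$, and none has both. So the transition from $g(x)$ to $g'(y)$ is missing with probability at most
\[
\frac{2m}{8m}+\frac{k(n+1)}{(8m)^2}<\frac12.
\]
Hence, with positive probability, $\lceil\log k\rceil$ independent automata of this kind together accept all the words of Case 2.
\end{proof}

\begin{theorem}\label{thm:nfa}
There is a constant $c>0$ such that for all sufficiently large $q$ and $4\log q\le n\le q^{1/5}$,
\[
\frac{cq^2}{n\,\tau(n)^2\log^2q}\le\dim_{\TD}(\NFA_2(q),B_{\le n})\le\frac{16q^2}n.
\]
The lower bound also holds for $\dim_{\TD}(\NFA_2(q),B_n)$.
\end{theorem}
\begin{proof}
The lower bounds follow from Proposition~\ref{prop:nfa}, since $n^4\log q=o(q)$ and $\abs{B_n}\ge q^4$.

For the upper bound we use a fooling set \cite{Bir}. Let $r=\lfloor n/4\rfloor$, and let $h$ be least with $2^h(r+1)>q$. Consider the words
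\[
x0^sx'\qquad(x,x'\in B_h,\ 0\le s\le r).
\]
They lie in $B_{\le n}$, and their number is $4^h(r+1)\le4q^2/(r+1)\le16q^2/n$.

Suppose that an NFA accepts exactly those of them with $x=x'$ and $s=r$. Fix an accepting path for each $x0^rx$, and let $p(x,t)$ be its state after $x0^t$, for $0\le t\le r$. If $p(x,t)=p(x',t')$ with $t\le t'$, then $x0^{r+t-t'}x'$ is accepted, so $x=x'$ and $t=t'$. The automaton therefore has at least $2^h(r+1)>q$ states.
\end{proof}

The last argument uses words of different lengths, so it does not apply to $B_n$. There the upper bound in Table~\ref{tab} is the bound $O(q^2)$ on the VC dimension \cite{IT93}. We leave open whether equal length removes the polynomial dependence on $n$ for NFAs, as Theorem~\ref{thm:equal} shows it does for DFAs.

\end{document}
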